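# Safe On-Device Denoising: A Sharp Threshold and the Optimal Gain under Limited Client Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

On-device denoisers such as FedOAED let each client modify its own update and leave the server to average. We ask when any such denoiser can lower the error of the aggregate for some client population without raising it for another. We answer this for one round with isotropic Gaussian gradient noise in dimension $d$, with $M$ of $N$ clients sampled. A safe improvement on FedAvg exists exactly when the worst-case client-sampling variance is less than $1-2/d$ times the noise variance. Below this threshold, at any fixed positive level of heterogeneity, the best safe gain has order exactly $\sqrt{(\log N)/N}$. The threshold is specific to clients: for $d\ge3$, a stateless server that compares two updates improves on FedAvg at every finite level of heterogeneity. If heterogeneity is unbounded, a single absent client makes FedAvg admissible among all rules in every dimension.

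## 1 Introduction

In cross-device Federated Learning (FL), FedAvg (McMahan et al., 2017) estimates the mean update of a large population from a few sampled clients. Its error comes from stochastic gradients and from the choice of clients. MIFA (Gu et al., 2021) and FedVARP (Jhunjhunwala et al., 2022) reduce the second source by storing one update per client, which is expensive at scale.

FedOAED (Howlader et al., 2025) proposes an alternative that stores nothing. Each client trains an autoencoder on its own trajectory and mixes the reconstruction into its parameters. The aim is to make uploads less noisy and less dispersed, and several gates guard against harmful refinements. The accompanying theory treats the refinement as a bounded perturbation and deliberately leaves its benefit unmodelled.

Those gates inspect one client's parameters and loss, whereas the server needs the population mean. This suggests a different test. We call a rule *safe* if its aggregate never has larger mean squared error than FedAvg's, over all populations that obey a given heterogeneity bound. **Can an on-device denoiser be both safe and useful?** Our contributions are as follows.

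- **A sharp threshold.** A safe on-device improvement exists if and only if
$$\frac{N-M}{N-1}\,\sigma_g^2<\Big(1-\frac2d\Big)\frac{\sigma^2}{K},\tag{1}$$
where $\sigma_g^2$ bounds the variance between clients, $\sigma^2$ is the stochastic-gradient variance, and $K$ is the number of local steps. The impossibility covers nonlinear, randomised and client-specific denoisers, and includes the case of equality (Theorem 5.1).

- **The optimal gain.** For fixed positive heterogeneity, a safe denoiser moves each client's expected upload by only $O(N^{-1/2})$. Below the threshold, the largest fraction of FedAvg's error that it can remove is $\Theta(\sqrt{(\log N)/N})$ (Theorem 5.2).

- **A separation from the server.** For $2\le M<N$, a stateless server can safely improve on FedAvg if and only if $d\ge3$ and $\sigma_g<\infty$. The improving rule is explicit (Theorem 5.3).

## 2 Related Work

**Client-side processing and averaging.** Yan et al. (2026) show that averaging divides the regularising effect of independent update masks by the cohort size. Lecoiu et al. (2026) optimise local spectral shrinkage in a federated setting. These works study particular families of client rules. Our impossibility results apply to all of them.

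**Shrinkage.** The usual estimator of a Gaussian mean is inadmissible exactly when $d\ge3$ (Stein, 1956). For known covariance $\Sigma$, Bock (1975) identified $\operatorname{tr}\Sigma>2\lambda_{\max}(\Sigma)$ as the condition for improvement by spherically symmetric shrinkage. Condition (1) is Bock's inequality for the least favourable covariance of FedAvg's error. Here that error is non-Gaussian, its covariance is unknown, and we prove necessity for denoisers of any form.

Ivolgina et al. (2025) study James–Stein dominance under sufficiently small sub-Gaussian perturbations. Berger et al. (1977) and Chételat and Wells (2012) handle unknown covariance using Gaussian data and an independent Wishart matrix. Client sampling destroys this independence, and our server rule replaces it with an algebraic cancellation.

**Finite populations.** Without observation noise, the sample mean is admissible for a vector population mean (Joshi, 1977). Bickel and Lehmann (1981) prove its minimaxity under a variance bound. With measurement error, Zou and Wan (2000) characterise admissibility among linear estimators. To our knowledge, admissibility among all estimators had not been determined when sampling and Gaussian noise are both present.

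## 3 Preliminaries

Fix one round. Client $i\in[N]$ has an unknown noiseless update $\theta_i\in\mathbb R^d$ and computes $X_i=\theta_i+Z_i$. The server samples a set $\mathcal S$ of $M$ clients. We write $\operatorname{avg}_i$ for the average over all $N$ clients, $\bar a_{\mathcal S}$ for the average of $a_i$ over $\mathcal S$, and
$$\mu=\operatorname{avg}_i\theta_i,\qquad u_i=\theta_i-\mu,\qquad s^2=\operatorname{avg}_i\|u_i\|^2,\qquad q=\frac{N-M}{N-1}.$$
FedAvg estimates $\mu$ by $\bar X_{\mathcal S}$.

Let $\omega$ be auxiliary randomness, independent of the sample and the noise, whose law does not depend on $\theta$. A **rule** is a measurable estimator $T(\mathcal S,(X_i)_{i\in\mathcal S},\omega)$. It is **on-device** if
$$T=\frac1M\sum_{i\in\mathcal S}\mathcal A_i(X_i,\omega).\tag{2}$$

This definition includes denoisers that use the whole trajectory. Consider linear losses $\langle\xi,\mathbf w\rangle$, with $K$ independent samples $\xi_{i,k}\sim\mathcal N(\theta_i,\sigma^2I/d)$ at client $i$. FedAvg's normalised pseudo-gradient is their mean $X_i$. The residuals $\xi_{i,k}-X_i$ are independent of $X_i$ and have a law free of $\theta_i$, so they can be included in $\omega$.

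Snapshots, recorded losses, autoencoder training and rollback decisions are then all functions of $(X_i,\omega)$. In this model FedOAED has the form (2), provided $K$ counts every sample that the client draws.

We choose units in which $\sigma^2/(Kd)=1$, and write $\zeta$ for the heterogeneity bound in these units. Thus $\zeta^2=Kd\,\sigma_g^2/\sigma^2$, and (1) reads $q\zeta^2<d-2$.

## 4 Two Stateless Algorithms

Both algorithms take a bound $\rho\ge\max_i\|u_i\|$. When $s\le\zeta$, the choice $\rho=\sqrt N\zeta$ is always valid. The origin serves as an anchor and can be replaced by any vector fixed before the round.

**Algorithm 1 (on-device; requires $q\zeta^2<d-2$).**

1. Choose $R\ge1$ such that $\delta:=d-2-(1+\rho/R)^4q\zeta^2>0$.
2. Each sampled client uploads $X_i-(\delta/M)f(X_i)$, where
$$f(x)=\frac{x}{\|x\|(R+\|x\|)},\qquad f(0)=0.$$
3. The server averages the uploads.

Like FedOAED's refinement, this is a norm-bounded perturbation.

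**Algorithm 2 (server-side; requires $d\ge3$ and $M\ge2$).**

1. Set $k_d=(d-1)(d-2)$, $L=\rho+\sqrt{d+2}$, $a=2ML^5$ and $\varepsilon=k_d/(64ML^4)$.
2. With $P(y)=\|y\|^2I-yy^\top$ and $U(x)=x/(a^2+\|x\|^2)$, compute
$$J=\frac1{M(M-1)}\sum_{i\ne j\in\mathcal S}P(X_i-X_j)\,U(X_i).$$
3. Output $\bar X_{\mathcal S}-\varepsilon J$.

The field $U$ is due to Stein (1956). The factor $P$ makes each pair shrink only in directions orthogonal to its own disagreement. The rule takes $O(M^2d)$ operations and keeps nothing between rounds.

## 5 Risk Analysis

All proofs are in Appendix A.

### 5.1 Setting and Assumptions

**Assumption 1 (Gaussian noise).** The $Z_i$ are independent $\mathcal N(0,I_d)$ vectors.

**Assumption 2 (Partial participation).** We have $1\le M<N$, and $\mathcal S$ is a uniform $M$-subset of $[N]$, independent of the noise.

**Assumption 3 (Heterogeneity).** The population lies in $\Theta_\zeta=\{\theta:s\le\zeta\}$, where $\zeta\in[0,\infty]$ is known. The mean $\mu$ is unrestricted.

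FedAvg has mean squared error $(d+qs^2)/M$. The **gain** of a rule is
$$\mathcal G(\theta)=M\big(\mathbb E\|\bar X_{\mathcal S}-\mu\|^2-\mathbb E\|T-\mu\|^2\big).$$
A rule is **safe** if $\mathcal G\ge0$ on $\Theta_\zeta$. It **improves on FedAvg** if it is safe and $\mathcal G>0$ somewhere on $\Theta_\zeta$.

### 5.2 Main Results

Assumptions 1–3 are in force in the following three theorems.

**Theorem 5.1 (On-device threshold).** If $q\zeta^2<d-2$, Algorithm 1 has $\mathcal G>0$ throughout $\Theta_\zeta$. If $q\zeta^2\ge d-2$, every safe on-device rule equals FedAvg almost surely.

In the original units, no safe improvement remains once $K\ge(1-2/d)\sigma^2/(q\sigma_g^2)$. A longer trajectory lowers the noise, and so works against the denoiser.

**Theorem 5.2 (Optimal on-device gain).**

(a) Let $0<\zeta<\infty$. Every safe on-device rule satisfies, for all $i$ and $x$,
$$\big\|\mathbb E\,\mathcal A_i(x+Z_i,\omega)-x\big\|\le\beta:=\frac{80\,\zeta\,(1+d/\zeta^2)^2}{q^2\sqrt N}.$$
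In particular, the expected uploads have root-mean-square dispersion at least $s-\beta$.

(b) Fix $d$, $M$ and $0<\zeta^2<d-2$. As $N\to\infty$,
$$\sup_{\text{safe on-device rules}}\ \sup_{\theta\in\Theta_\zeta}\mathcal G(\theta)=\Theta\Big(\sqrt{\frac{\log N}{N}}\Big).$$

The upper bound applies even at the population most favourable to the denoiser.

**Theorem 5.3 (The server has no finite threshold).**

(a) If $d\ge3$, $M\ge2$ and $\zeta<\infty$, Algorithm 2 satisfies
$$\mathcal G(\theta)\ge\frac{k_d^2}{64ML^4\,(a^2+\|\mu\|^2)}>0\qquad\text{on }\Theta_\zeta.$$

(b) If $d\le2$ or $\zeta=\infty$, every safe rule equals FedAvg almost surely.

When $M=1$, every rule is on-device. Theorems 5.1 and 5.3 therefore decide whether FedAvg can be improved, in both classes of rules, for all $d$, $\zeta$ and $M<N$.

**Corollary 5.4 (A separation uniform in $N$).** Let $N$ be even, $2\le M<N$ and $d\ge3$. Replace $\Theta_\zeta$ by $\{\theta:\max_i\|u_i\|\le\zeta\}$, where $d-2\le q\zeta^2<\infty$. Every safe on-device rule then has zero gain. Algorithm 2 with $\rho=\zeta$ satisfies the bound in Theorem 5.3(a), which is now independent of $N$.

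**Remark 5.5.** If $M=N$ and $d\ge3$, FedAvg's output is Gaussian with mean $\mu$ and known covariance, so Stein shrinkage improves on it even when $\zeta=\infty$. By Theorem 5.3(b), one absent client removes this effect.

## 6 Conclusion and Future Work

Safe on-device denoising is possible only when gradient noise outweighs client-sampling variance. Under a variance bound on heterogeneity, its best gain vanishes as the population grows. Comparing two updates at the server removes the threshold without any cache.

**Limitations and Future Work.** The results concern one round, squared error and isotropic Gaussian noise. They do not rule out gains on particular benchmarks, including those reported for FedOAED. The impossibility results use the fact that $\mu$ is unrestricted; with a known bound on $\|\mu\|$, slight linear shrinkage is safe. Algorithm 2 establishes existence, and its guaranteed gain is numerically small. Under a variance bound alone that guarantee also decays with $N$, and we have not determined the optimal server-side gain.

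## Appendix A: Proofs

### A.1 Basic Notation

We define $X_i$ for every client, sampled or not. Write a rule as $T=\bar X_{\mathcal S}-V$. Whenever its risk is finite,
$$\mathcal G=2M\,\mathbb E\langle V,\bar X_{\mathcal S}-\mu\rangle-M\,\mathbb E\|V\|^2.\tag{3}$$
By the triangle inequality, safety implies $\mathbb E\|V\|^2\le4(d+qs^2)/M$.

For an on-device rule and $Z\sim\mathcal N(0,I_d)$, put
$$V_i(x,\omega)=x-\mathcal A_i(x,\omega),\quad v_i(x)=\mathbb EV_i(x+Z,\omega),\quad E_i(x)=\mathbb E\|V_i(x+Z,\omega)\|^2.$$
For a safe rule, each $E_i$ is bounded. Indeed, every $M$-subset has positive probability, so each subset sum of the $V_i$ is bounded in $L^2$ over the populations $(x,\dots,x)$. Since $M<N$, each $V_i$ is a linear combination of these sums.

Differentiating the Gaussian density now shows that $v_i$ is smooth and that $\operatorname{div}v_i(x)=\mathbb E\langle Z,V_i(x+Z,\omega)\rangle$.

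### A.2 Auxiliary Lemmas

**Lemma A.1 (On-device gain).** For a square-integrable on-device rule, let
$$\Lambda=\operatorname{avg}_i\big[q\langle u_i,v_i(\theta_i)\rangle+\operatorname{div}v_i(\theta_i)\big].$$
Then
$$2\Lambda-M\operatorname{avg}_iE_i(\theta_i)\le\mathcal G(\theta)\le2\Lambda-q\operatorname{avg}_iE_i(\theta_i).$$

*Proof.* Let $\bar a,\bar b$ be the population means of fixed vectors $a_i,b_i$. Sampling without replacement gives
$$M\,\mathbb E\langle\bar a_{\mathcal S},\bar b_{\mathcal S}\rangle=(M-q)\langle\bar a,\bar b\rangle+q\operatorname{avg}_i\langle a_i,b_i\rangle.$$
Taking $a_i=V_i$ and $b_i=u_i$ shows that $M\mathbb E\langle V,\bar u_{\mathcal S}\rangle=q\operatorname{avg}_i\langle u_i,v_i(\theta_i)\rangle$. Since $Z_j$ is independent of $V_i$ for $j\ne i$, we also have $M\mathbb E\langle V,\bar Z_{\mathcal S}\rangle=\operatorname{avg}_i\operatorname{div}v_i(\theta_i)$.

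Taking $a_i=b_i=V_i$ places $M\mathbb E\|V\|^2$ between $q\operatorname{avg}_iE_i$ and $M\operatorname{avg}_iE_i$. Now apply (3). ∎

The next two lemmas adapt the symmetry argument of Stein (1956). Call a rule *symmetric* if $V$ is a non-random, permutation-invariant, $O(d)$-equivariant function of the $M$ observed vectors.

**Lemma A.2 (Symmetrisation).** If a safe rule differs from FedAvg with positive probability, then so does some symmetric safe rule. If the first rule is on-device, the second can be taken on-device with a common denoiser.

*Proof.* Let $V^g$ be the rule obtained by relabelling clients and changing coordinates by $g\in S_N\times O(d)$. It is safe because $\Theta_\zeta$ is invariant. Let $V^*$ be its average over $\omega$ and Haar-distributed $g$, which exists by the $L^2$ bounds in A.1.

The rule $V^*$ is symmetric. In the on-device case it is on-device with a common denoiser. By (3),
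$$\mathcal G_{V^*}(\theta)=\mathbb E_g\mathcal G_{V^g}(\theta)+M\,\mathbb E_g\mathbb E\|V^g-V^*\|^2\ge0.$$
Suppose $V^*=0$ almost everywhere. Then both terms on the right vanish. At $\theta=0$ we have $\mathbb E\|V^g\|^2=\mathbb E\|V\|^2$, so $V=0$ almost surely there. The laws of the data under different $\theta$ are mutually absolutely continuous, so the original rule is FedAvg, a contradiction. ∎

**Lemma A.3 (Homogeneous populations).** Suppose a symmetric safe rule differs from FedAvg with positive probability. Put $b(x)=\mathbb EV(x+Z_1,\dots,x+Z_M)$. Then $d\ge3$, and $b(x)=\varphi(\|x\|)\,x/\|x\|$ for a smooth function $\varphi$ with
$$0<\varphi(r)\le 2(d-2)/r\qquad(r>0).$$

*Proof.* Equivariance gives the radial form, with $\varphi(0)=0$. At the population $(x,\dots,x)$, equation (3) and safety give $2\operatorname{div}b(x)\ge M\mathbb E\|V\|^2$. The right side is positive and at least $\|b(x)\|^2$.

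Let $\psi(r)=r^{d-1}\varphi(r)$, so that $\operatorname{div}b=r^{1-d}\psi'$. Then $\psi>0$ on $(0,\infty)$ and $-(1/\psi)'\ge r^{1-d}/2$. Hence
$$\frac1{\psi(r)}\ge\frac12\int_r^\infty t^{1-d}\,dt.$$
This forces $d\ge3$ and gives the stated bound. ∎

For the field $f$ of Algorithm 1, define
$$w(x)=\|f(x)\|^2=\frac1{(R+\|x\|)^2},\qquad m(x)=\frac1{\|x\|(R+\|x\|)}\ge w(x)\qquad(x\neq0).$$

**Lemma A.4 (Linear term for clients).** Let $d\ge3$ and $\varepsilon>0$, and let $\eta$ be a random vector with a Schwartz density. Suppose $v_i(x)=\varepsilon\,\mathbb Ef(x+\eta)$ for all $i$, and put $\tilde m(x)=\mathbb Em(x+\eta)$. If $s\le\zeta$ and $\max_i\|u_i\|\le\rho$, then
$$\Lambda\ge\varepsilon\big[d-2-(1+\rho/R)^4q\zeta^2\big]\operatorname{avg}_i\tilde m(\theta_i).$$

*Proof.* Away from the origin, $Df$ is symmetric, with radial eigenvalue $-w$ and $d-1$ eigenvalues equal to $m$. Since $f$ is bounded and $m$ is locally integrable, this is also the weak derivative of $f$. Write $v=v_i$ and $\tilde w(x)=\mathbb Ew(x+\eta)$. Then
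$$Dv\succeq-\varepsilon\tilde wI,\qquad\operatorname{div}v\ge\varepsilon(d-2)\tilde m.$$

Put $t=(1+\rho/R)^2$. The triangle inequality gives $\tilde w(x+y)\le t\,\tilde w(x)$ whenever $\|y\|\le\rho$. Integrating $Dv$ along the segments from $\mu$ to $\theta_i$ yields
$$\operatorname{avg}_i\langle u_i,v(\theta_i)\rangle=\operatorname{avg}_i\langle u_i,v(\theta_i)-v(\mu)\rangle\ge-\varepsilon t\zeta^2\tilde w(\mu).$$
Finally, $\tilde w(\mu)\le t\,\tilde m(\theta_i)$ for every $i$. ∎

**Lemma A.5 (Linear term for the server).** Let $d\ge3$ and $2\le M<N$. Let $U_0$ be an affine map with symmetric linear part $H\succeq\lambda(I-2ee^\top)$, where $\lambda>0$ and $\|e\|=1$. Define $J_0$ as in Algorithm 2, with $U_0$ in place of $U$. Then, for every population,
$$\mathbb E\langle J_0,\bar X_{\mathcal S}-\mu\rangle\ge2k_d\lambda/M.$$

*Proof.* The vector $J_0$ is the average over sampled pairs of
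$$g_{ij}=P(X_i-X_j)\,U_0\big((X_i+X_j)/2\big).$$
Let $\bar X$ and $\bar Z$ be averages over all $N$ clients, and put $y_i=X_i-\bar X$. Then $\sum_iy_i=0$ and $\bar X_{\mathcal S}-\mu=\bar Z+\bar y_{\mathcal S}$.

**Step 1 (noise).** The vector $Z_i+Z_j$ has covariance $2I$ and is independent of $X_i-X_j$. Therefore
$$N\,\mathbb E\langle g_{ij},\bar Z\rangle=\mathbb E\operatorname{tr}\big(P(X_i-X_j)H\big)=\operatorname{tr}\big(P(u_i-u_j)H\big)+2(d-1)\operatorname{tr}H.$$
For any $u\neq0$, $\operatorname{tr}(P(u)H)$ is $\|u\|^2$ times the trace of $H$ compressed to $u^\perp$. That trace is at least $\lambda(d-3)\ge0$. Since $\operatorname{tr}H\ge\lambda(d-2)$, we obtain $\mathbb E\langle J_0,\bar Z\rangle\ge2k_d\lambda/N$.

**Step 2 (sampling).** Condition on all the $X_i$. Given $i,j\in\mathcal S$, the mean of $\bar y_{\mathcal S}$ is $\frac{N-M}{M(N-2)}(y_i+y_j)$. Thus
$$\mathbb E_{\mathcal S}\langle J_0,\bar y_{\mathcal S}\rangle=\frac{N-M}{M(N-2)}\operatorname{avg}_{i\ne j}\langle g_{ij},y_i+y_j\rangle.\tag{4}$$

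Use the usual inner product on bivectors, for which $\langle P(y)x,x'\rangle=\langle y\wedge x,y\wedge x'\rangle$. With $c=U_0(\bar X)$,
$$\langle g_{ij},y_i+y_j\rangle=\big\langle(y_i-y_j)\wedge(2c+Hy_i+Hy_j),\ y_i\wedge y_j\big\rangle.$$
The contribution of $y_i\wedge(2c+Hy_i)$ vanishes on summing over $j\ne i$, because $\sum_{j\ne i}y_i\wedge y_j=0$. The contribution of $y_j\wedge(2c+Hy_j)$ vanishes in the same way. What remains is
$$\langle Hy_i\wedge y_j+y_i\wedge Hy_j,\ y_i\wedge y_j\rangle=\|y_i\wedge y_j\|^2\operatorname{tr}(H|_F),$$
where $H|_F$ is the compression of $H$ to a plane $F$ containing $y_i$ and $y_j$.

We have $\operatorname{tr}(H|_F)\ge2\lambda\operatorname{dist}(e,F)^2$. The remaining term is therefore at least
$$2\lambda\|e\wedge y_i\wedge y_j\|^2=2\lambda\|\Pi y_i\wedge\Pi y_j\|^2,$$
where $\Pi$ projects onto $e^\perp$.

**Step 3 (collect).** Write $y_i=u_i+z_i$ with $z_i=Z_i-\bar Z$. The bivector $\Pi z_i\wedge\Pi z_j$ is orthogonal in $L^2$ to constant and linear functions of the noise. Summing over its $\binom{d-1}2$ coordinates gives
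$$\mathbb E\|\Pi y_i\wedge\Pi y_j\|^2\ge\mathbb E\|\Pi z_i\wedge\Pi z_j\|^2=k_d\Big[\Big(1-\frac1N\Big)^2-\frac1{N^2}\Big]=k_d\frac{N-2}N.$$
The expectation of (4) is thus at least $2k_d\lambda(1/M-1/N)$. Adding Step 1 proves the lemma. ∎

The weights in the last lemma form the finite-population Haldane prior, familiar from stepwise Bayes arguments (Meeden and Ghosh, 1983).

**Lemma A.6 (Cancellation of mixed samples).** Let $p_k(j)=\binom kj\binom{N-k}{M-j}/\binom NM$. For $0\le j\le M$,
$$\sum_{k=1}^{N-1}\frac{p_k(j)}{k(N-k)}\Big(\frac jM-\frac kN\Big)=\frac{N-M}{MN^2}\big(\mathbf 1_{j=M}-\mathbf 1_{j=0}\big).$$

*Proof.* After multiplication by $MN\binom NM$, the $k$th summand is
$$\binom{k-1}{j-1}\binom{N-k}{M-j}-\binom kj\binom{N-k-1}{M-j-1}.$$
The first product counts the $M$-subsets of $[N]$ whose $j$th smallest element is $k$. The second counts those whose $(j+1)$th smallest element is $k+1$.

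For $0<j<M$, both products sum to $\binom NM$. For $j=M$ only the first is present, and for $j=0$ only the second. In these two cases the sum of that product is $\binom{N-1}M=\frac{N-M}N\binom NM$. ∎

### A.3 Proofs of the Main Results

#### Proof of Theorem 5.1

For Algorithm 1, apply Lemma A.4 with $\eta=Z$ and $\varepsilon=\delta/M$. Since $E_i\le\varepsilon^2\tilde m$, Lemma A.1 gives
$$\mathcal G\ge(\delta^2/M)\operatorname{avg}_i\tilde m(\theta_i)>0.$$

Conversely, suppose that $q\zeta^2\ge d-2$ and that a safe on-device rule differs from FedAvg. By Lemmas A.2 and A.3, $d\ge3$ and we may assume $v_i(x)=\varphi(\|x\|)x/\|x\|$, with $0<\varphi(r)\le2(d-2)/r$.

**Step 1 (two clusters on a ray).** Fix $p\in\{1/N,\dots,(N-1)/N\}$ and a unit vector $e$. Define $\ell>0$ by $qp(1-p)\ell^2=d-2$. Place $pN$ clients at $re$ and the others at $(r+\ell)e$. This population belongs to $\Theta_\zeta$ for every $r>0$.

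Define the averaging operators
$$\mathsf Ag(r)=pg(r)+(1-p)g(r+\ell),\qquad\mathsf Bg(r)=\frac1\ell\int_r^{r+\ell}g,\qquad\mathsf C=\frac{\mathsf A+(d-2)\mathsf B}{d-1}.$$
Put $h(r)=\varphi(r)/r$. For this population,
$$\Lambda=(d-2)(\mathsf B\varphi)'+\mathsf A\big[\varphi'+(d-1)h\big].$$
Safety and Lemma A.1 therefore give
$$(\mathsf C\varphi)'+\mathsf Ah\ge c\,\mathsf A(\varphi^2),\qquad c=\frac q{2(d-1)}.$$

**Step 2 (integration).** The function $\Phi(r)=\int_r^\infty h$ is positive, decreasing and at most $2(d-2)/r$. Integrating the last inequality over $[r,\infty)$ yields
$$\mathsf C\varphi(r)+c\int_{r+\ell}^\infty\varphi^2\le\Phi(r).\tag{5}$$

Let $W=\mathsf C\Phi$. Then $\Phi(r+\ell)\le W(r)\le\Phi(r)$ and $-W'=\mathsf Ch$. It follows that $-rW'(r)\le\mathsf C\varphi(r)$, and that
$$-W'(r)\ge\frac{d-2}{d-1}\cdot\frac{\Phi(r)-\Phi(r+\ell)}\ell\ge\frac{\Phi(r)-W(r)}{2\ell}.$$
Substituting both inequalities into (5) gives
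$$\big((r-2\ell)W(r)\big)'\ge c\int_{r+\ell}^\infty\varphi^2.\tag{6}$$

**Step 3 (contradiction).** By (6), $(r-2\ell)W(r)$ is increasing. For $r\ge3\ell$ it is thus at least $c_0=\ell W(3\ell)>0$, so $\Phi(r)\ge c_0/r$. Cauchy–Schwarz gives
$$\int_r^\infty\varphi^2\ge r\,\Phi(r)^2\ge c_0^2/r.$$
The right side of (6) is therefore not integrable, and $(r-2\ell)W(r)\to\infty$. This contradicts $W(r)\le2(d-2)/r$. ∎

#### Proof of Theorem 5.2(a)

Put $\ell=\sqrt N\zeta$. Place client $i$ at $x$ and all other clients at $y$, where $\|y-x\|\le\ell$. This population lies in $\Theta_\zeta$. Let $\bar v$ be the average of $v_j$ over $j\ne i$.

For client $i$, completing the square gives
$$2\operatorname{div}v_i-qE_i=\mathbb E\big[2\langle Z,V_i\rangle-q\|V_i\|^2\big]\le d/q.$$
For the other clients, Jensen's inequality shows that the average of $E_j(y)$ is at least $\|\bar v(y)\|^2$. Safety and Lemma A.1, multiplied by $N/(N-1)$, imply
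$$\frac{2q}N\langle y-x,v_i(x)\rangle\le\frac d{q(N-1)}+\frac{2q}N\langle y-x,\bar v(y)\rangle+2\operatorname{div}\bar v(y)-q\|\bar v(y)\|^2.\tag{7}$$

We eliminate $\bar v$ by averaging over $y$, as in the van Trees inequality (Gill and Levit, 1995). Choose a unit vector $e$ with $\langle e,v_i(x)\rangle=\|v_i(x)\|$. Use the density
$$\pi(y)\propto(1-\tau)_+^2,\qquad\tau=4\|y-x-\ell e/2\|^2/\ell^2.$$
It is supported in $\|y-x\|\le\ell$ and has mean $x+\ell e/2$. Under $\pi$, the variable $\tau$ has the $\mathrm{Beta}(d/2,3)$ law, so
$$\mathbb E_\pi\|\nabla\log\pi\|^2=\frac{64}{\ell^2}\,\mathbb E\frac\tau{(1-\tau)^2}=\frac{8d(d+4)}{\ell^2}\le\frac{40d^2}{\ell^2}.$$

Average (7), integrate the divergence by parts, and complete the square in $\bar v$:
$$\frac{q\ell}N\|v_i(x)\|\le\frac{2d}{qN}+\frac1q\,\mathbb E_\pi\Big\|\frac qN(y-x)-\nabla\log\pi\Big\|^2\le\frac1N\Big(\frac{2d}q+2q\zeta^2+\frac{80d^2}{q\zeta^2}\Big).$$
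This gives $\|v_i(x)\|\le\beta$. The claim about dispersion follows from the triangle inequality. ∎

#### Proof of Theorem 5.2(b)

**Step 1 (upper bound).** Fix a safe on-device rule, a client $i$, a point $x$ and a coordinate $k$. Let $\alpha_k^2$ be the second moment of the $k$th coordinate of $V_i(x+Z,\omega)$. Expanding $e^{tZ_k-t^2/2}$ in orthonormal Hermite polynomials, where $Z_k$ here denotes the $k$th coordinate of $Z$, gives
$$g(t):=v_{i,k}(x+te_k)=\sum_{j\ge0}\frac{c_jt^j}{\sqrt{j!}},\qquad\sum_jc_j^2\le\alpha_k^2.$$

Let $n\ge1$ and $|t|\le\sqrt n/4$. By Cauchy–Schwarz and $j!\ge(j/\mathrm e)^j$, the terms with $j>n$ sum to at most $\alpha_k2^{-n}$ in absolute value. Part (a) gives $|g|\le\beta$. The Taylor polynomial of degree $n$ is therefore bounded by $\beta+\alpha_k2^{-n}$ on this interval.

Bernstein's inequality states that a real polynomial $Q$ of degree at most $n$ satisfies $|Q'(0)|\le(n/t_0)\max_{|t|\le t_0}|Q(t)|$. Hence $|g'(0)|\le4\sqrt n(\beta+\alpha_k2^{-n})$. Completing the square in $\alpha_k$ gives
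$$2g'(0)-q\alpha_k^2\le8\sqrt n\,\beta+16n4^{-n}/q.$$
Summing over $k$ and applying Lemma A.1, we obtain
$$\mathcal G(\theta)\le(2\zeta+8d\sqrt n)\,\beta+16dn4^{-n}/q.$$
Take $n=\lceil\log_2N\rceil$. Since $q\to1$, this is $O(\sqrt{(\log N)/N})$.

**Step 2 (a matching denoiser).** We sharpen Algorithm 1 with a deconvolution kernel (Stefanski and Carroll, 1990). Constants below do not depend on $N$. Choose $C_0\ge1$ such that
$$\delta_0=d-2-(1+\zeta/C_0)^4\zeta^2>0.$$
Put $R=C_0\sqrt N$ and $\Omega=\sqrt{(\log R)/2}$, and take $N$ large enough that $\Omega\ge1$.

Let $\eta_0$ have an even Schwartz density, positive at the origin, whose characteristic function $\chi$ is supported in the unit ball. Such a density is obtained by squaring and normalising a suitable real, even, band-limited Schwartz function. Define a real Schwartz function $\kappa$ by
$$\hat\kappa(t)=\chi(t/\Omega)\,e^{\|t\|^2/2}.$$
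Then $\int\kappa=1$, and the convolution of $\kappa$ with the standard Gaussian density is the density of $\eta=\eta_0/\Omega$.

Take $V_i=\varepsilon\,\kappa*f$. Then $v_i(x)=\varepsilon\mathbb Ef(x+\eta)$, so Lemma A.4 with $\rho=\sqrt N\zeta$ gives
$$\Lambda\ge\varepsilon\delta_0\operatorname{avg}_i\tilde m(\theta_i).\tag{8}$$

**Step 3 (its second moment).** The derivatives of $\hat\kappa$ of order at most $d+3$ are bounded by $C\Omega^{d+3}e^{\Omega^2/2}$ and supported in a ball of radius $\Omega$. Fourier inversion gives $|\kappa(y)|\le Ce^{\Omega^2}(1+\|y\|)^{-d-3}$. Hence
$$\int|\kappa(y)|(1+\|y\|)^2dy\le C\sqrt R.$$

Let $m_1(x)=1/((1+\|x\|)(R+\|x\|))$. Then $w\le m_1\le\min(m,1/R)$. We claim that
$$\|f(x-y)-f(x)\|\le18(1+\|y\|)^2m_1(x).$$
If $\|x\|\ge2(1+\|y\|)$, then $\|Df\|=m\le6m_1(x)$ along the segment from $x$ to $x-y$, and the claim follows. Otherwise the left side is at most $2/R$, while $1/m_1(x)\le9R(1+\|y\|)^2$.

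Consequently $\|\kappa*f\|\le\sqrt w+C\sqrt R\,m_1$, and so $\|\kappa*f\|^2\le Cm_1$.

The inequality $m_1(x+y)\le(1+\|y\|)^2m_1(x)$, used in both directions, gives
$$\mathbb Em_1(x+Z)\le Cm_1(x),\qquad\tilde m(x)\ge m_1(x)\,\mathbb E(1+\|\eta_0\|)^{-2}.$$
Thus $E_i\le C_1\varepsilon^2\tilde m$ for a constant $C_1$.

**Step 4 (collect).** Choose $\varepsilon=\delta_0/(C_1M)$. Lemma A.1 and (8) give $\mathcal G\ge\varepsilon\delta_0\operatorname{avg}_i\tilde m(\theta_i)$ on $\Theta_\zeta$, so the rule is safe. At $\theta=0$,
$$\mathcal G(0)\ge\varepsilon\delta_0\,\mathbb P(\|\eta_0\|\le1)\,\frac\Omega{R+1}\ge c\sqrt{\frac{\log N}N}.\qquad∎$$

#### Proof of Theorem 5.3(a)

Put $\lambda=1/(a^2+\|\mu\|^2)$, and let $U_0$ be the linearisation of $U$ at $\mu$. Its linear part $\lambda(I-2\lambda\mu\mu^\top)$ satisfies the hypothesis of Lemma A.5. We also have
$$\|(U-U_0)(\mu+y)\|\le\frac{\lambda\|y\|^2}a,\qquad\|U(\mu+y)\|\le\sqrt\lambda\Big(1+\frac{\|y\|}a\Big).\tag{9}$$

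To verify (9), note that $U(x)$ consists of the first $d$ coordinates of the inversion of $(x,a)$ in the unit sphere of $\mathbb R^{d+1}$. Identify a plane containing $z=(\mu,a)$ and $(y,0)$ with $\mathbb C$, where inversion is the conjugate of the reciprocal. The first bound follows from $|z+y|\ge a$ and
$$\frac1{z+y}-\frac1z+\frac y{z^2}=\frac{y^2}{z^2(z+y)}.$$
The second follows from $|z|\le|z+y|(1+|y|/a)$.

Since $\mathbb E\|Z\|^6\le(d+2)^3$, each $X_i-\mu$ has sixth-moment norm at most $L$. Condition on $\mathcal S$ and use $\|P(y)\|\le\|y\|^2$, (9), Hölder's inequality and $a\ge L$. This gives
$$|\mathbb E\langle J-J_0,\bar X_{\mathcal S}-\mu\rangle|\le\frac{4L^5\lambda}a=\frac{2\lambda}M,\qquad\mathbb E\|J\|^2\le64L^4\lambda.$$
Because $k_d\ge2$, Lemma A.5 and (3) yield
$$\mathcal G\ge\lambda\big(2\varepsilon k_d-64ML^4\varepsilon^2\big)=\frac{\lambda k_d^2}{64ML^4}.\qquad∎$$

#### Proof of Theorem 5.3(b)

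Suppose a safe rule differs from FedAvg. By Lemma A.2 we may take it to be symmetric. Lemma A.3 excludes $d\le2$, so it remains to treat $\zeta=\infty$.

Fix $x,x'\in\mathbb R^d$. Let $b_j$ be the mean of $V$ when $j$ sampled clients are at $x'$ and the other $M-j$ are at $x$. Thus $b_0=b(x)$ and $b_M=b(x')$.

Consider the population with $k$ clients at $x'$ and $N-k$ at $x$. Given $j$,
$$\bar X_{\mathcal S}-\mu=(j/M-k/N)(x'-x)+\bar Z_{\mathcal S}.$$
Since $2\langle V,\bar Z_{\mathcal S}\rangle-\|V\|^2\le\|\bar Z_{\mathcal S}\|^2$, safety implies
$$0\le2\sum_jp_k(j)\Big(\frac jM-\frac kN\Big)\langle b_j,x'-x\rangle+\frac dM.$$

Sum over $1\le k<N$ with weights $1/(k(N-k))$. Lemma A.6 removes every $b_j$ with $0<j<M$ and leaves
$$\langle b(x')-b(x),x'-x\rangle\ge-C,$$
where $C$ depends only on $d$, $M$ and $N$.

Take $x=re$ and $x'=r'e$ for a unit vector $e$, with $r'>r>0$. Then $\varphi(r)\le\varphi(r')+C/(r'-r)$. Letting $r'\to\infty$ gives $\varphi(r)\le0$, contrary to Lemma A.3. ∎

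#### Proof of Corollary 5.4

The smaller class is invariant under relabelling and orthogonal maps, and it contains all homogeneous populations. Lemmas A.2 and A.3 therefore still apply. In the proof of Theorem 5.1 take $p=1/2$, so that $\max_i\|u_i\|=s\le\zeta$ for every population used. This proves the on-device claim. The proof of Theorem 5.3(a) uses only the bound $\max_i\|u_i\|\le\rho$, which proves the server claim. ∎
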